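# Network Non-Neutrality When Subscribing Is Optional: Equilibria for High-Value and Low-Value Content

Claude

*Autonomous unpublished manuscript*

## Abstract

Lotfi, Kesidis and Sarkar solved a game between a neutral ISP, a non-neutral ISP and a content provider (CP) who must sell to every end-user. They asked what happens without this requirement. Let $v^*$ be the value of the content and $t$ the transport cost. We first let the CP choose any subscription fees after which the ISPs have a pure price equilibrium. For $v^*\ge5t$, we find her optimal strategy against every per-subscriber fee and show that the sub-game perfect outcome is unique. The non-neutral ISP charges about $0.973t$, whereas the restricted model predicts any fee of at least $1.25t$. For sufficiently large $v^*/t$, this outcome remains sub-game perfect when all subscription fees and mixed prices of bounded support are allowed. For $v^*\le t/2$, the game with pure prices has a different unique outcome, in which most users do not subscribe. The range $t/2<v^*<5t$ is left open.

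## 1. Introduction

An Internet Service Provider (ISP) departs from net neutrality when it charges a Content Provider (CP) for reaching its customers. A CP who sells subscriptions can respond by making her content dearer on that ISP and cheaper on a rival. The strength of this response depends on whether she may price some users out.

Economic models of the question are surveyed in [2], and many build on two-sided markets [3, 4]. Subscription revenue with a single ISP is studied in [5]. Gans [6] and Gans and Katz [7] examine how direct payments from users to CPs alter the effect of ISP fees. With advertising revenue, high fees can lead to exclusive content [8], and a CP can steer users between a neutral and a non-neutral ISP through quality [9].

The closest work is by Lotfi, Kesidis and Sarkar [1], whose model we use. Their main theorem gives the CP's subscription fees as a function of the per-subscriber fee, subject to every user subscribing. They leave the unrestricted problem open, and we know of no later solution.

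Once users may decline the content, the demand for each ISP has kinks. First-order conditions then do not guarantee an equilibrium, a difficulty familiar from [10], and equilibria can sit at a kink, as in [11]. We deal with both effects and prove the following.

- With pure prices and $v^*\ge5t$, we obtain the CP's strategy for every per-subscriber fee (Theorem 1) and the unique outcome of the game (Theorem 2).
- For sufficiently large $v^*/t$, this outcome survives when the ISPs may randomize (Theorem 3).
- With pure prices and $v^*\le t/2$, the CP leaves most of the market unserved (Theorem 4).

Section 2 gives the model, Section 3 the backward induction, and Section 4 the comparison with [1]. The longer proofs are in the Appendix.

## 2. Market Model

#### The ISPs

The neutral ISP N and the non-neutral ISP NN charge connection fees $p_N,p_{NN}\in\mathbb R$ and have cost $c$ per connection. ISP NN also charges the CP $\tilde p\in\mathbb R$ for each of her subscribers on its network.

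#### The CP

The CP, called G, charges subscription fees $q_N$ and $q_{NN}$ on the two networks. A fee of $v^*$ or more sells nothing, so we take $q_N,q_{NN}\le v^*$. Setting $q_{NN}=v^*$ amounts to rejecting the offer of NN.

#### The End-Users

Users are uniform on $[0,1]$, with N at $0$ and NN at $1$. The user at $y$ values a connection at $v-ty$ with N and at $v-t(1-y)$ with NN. She values the content at $v^*-t\,m(y)$, where $m(y)=\min\{y,1-y\}$ and $v^*,t>0$.

#### Payoffs

We measure money in units of $t$ and use the symbols in Table 1.

| Symbol | Description |
|---|---|
| $V$, $r$ | $v^*/t$ and $\tilde p/t$ |
| $a$, $b$ | $(v^*-q_N)/t\ge0$ and $(v^*-q_{NN})/t\ge0$ |
| $p$, $s$ | $(p_N-c)/t$ and $(p_{NN}-c)/t$ |
| $x$, $z=1-x$ | market shares of N and NN |
| $n_1$, $n_2$ | mass of subscribers on N and on NN |
| $U$ | $1-n_1-n_2$, the mass of non-subscribers |
| $\sigma$, $B$, $d$ | $s+r$, $b+r$ and $b+r-a$ |

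*Table 1: Notation.*

The payoffs are
$$\pi_N=px,\qquad \pi_{NN}=sz+rn_2,\qquad \pi_G=V-L,\quad\text{where } L=an_1+Bn_2+VU. \tag{1}$$
Thus G minimizes the *loss* $L$.

#### Assumptions about the Market

As in [1], every user connects to exactly one ISP. Unlike in [1], nobody has to subscribe, on or off the equilibrium path.

Prices in [1] are pure. In our *pure game* they are pure as well, and G chooses among all fees after which the ISPs have a pure equilibrium. In the *mixed game*, G may choose any fees, and the ISPs may use price distributions of bounded support.

#### Timing

1. NN chooses $\tilde p$.
2. G chooses $q_N$ and $q_{NN}$.
3. The ISPs simultaneously choose $p_N$ and $p_{NN}$.
4. Each user chooses an ISP and whether to subscribe.

## 3. The Sub-Game Perfect Equilibrium

#### Stage 4: End-users decide

The user at $y$ prefers N when $s-p>h(y)$, where
$$h(y)=2y-1+(b-m(y))^+-(a-m(y))^+. \tag{2}$$
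The function $h$ is continuous and piecewise linear, with slopes in $\{1,2,3\}$. Hence $x=X(s-p)$, where $X$ is the inverse of $h$, extended by the constants $0$ and $1$.

#### Stage 3: ISPs set $p_N$ and $p_{NN}$

In a pure equilibrium $s-p=h(x)$. This holds at $x\in\{0,1\}$ too, since otherwise the ISP serving everyone would raise its price. It suffices to consider deviations that move the indifferent user to some $y\in[0,1]$. ISP N does so with the price $s-h(y)$, and NN with the price $p+h(y)$.

Let $h_-$ and $h_+$ be the one-sided slopes of $h$ at $x$. Let $e_-,e_+\in\{0,1\}$ indicate whether users just left and just right of $x$ would subscribe on NN. Small deviations give
$$\begin{aligned} xh_-&\le p, & s+re_-&\le zh_- &&\text{if } x>0,\\ xh_+&\ge p, & s+re_+&\ge zh_+ &&\text{if } x<1.\end{aligned} \tag{3}$$
These conditions are only necessary. The Appendix also accounts for large deviations.

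#### Stage 2: G sets $q_N$ and $q_{NN}$

Let $\varphi(d)=d/2+d^2/6$ and $z_0=(3-\sqrt3)/4$, and define
$$\alpha(z)=\begin{cases}2-3z, & 0\le z\le z_0,\\ 5-7z-\sqrt{12(1-z)(1-2z)}, & z_0\le z\le 2/5,\\ 1, & 2/5\le z\le1/2.\end{cases}$$
The slope of the middle piece increases from $-1$ to $0$, so $\alpha$ is convex and nonincreasing. Hence $F(z)=(1-z)\alpha(z)$ is convex, and
$$T_2(r)=\min_{0\le b\le1/2}\{F(b)+b(b+r)\} \tag{4}$$
has a unique minimizer $\beta(r)$. Differentiation gives
$$\beta(r)=\frac{(5-r)^+}{8}\ \text{ for } r\ge2\sqrt3-1,\qquad \beta(r)=z_0\ \text{ for } \tfrac32(\sqrt3-1)\le r\le2\sqrt3-1, \tag{5}$$
and $z_0<\beta(r)<1/3$ for $0.96\le r<\frac32(\sqrt3-1)$. Finally, put $r_0=-(2+\sqrt{14})/4$ and $r_1=(3-\sqrt2)/2$.

**Theorem 1.** *Let $v^*\ge5t$. In the pure game, the optimal fees of G are $q_N=v^*-ta$ and $q_{NN}=v^*-tb$, where:*

1. *If $r\le r_0$, then $a=\frac12$ and $b=-1-r$.*
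2. *If $r_0\le r\le0$, then $a=\frac12$ and $b=8r-4+\frac32\sqrt{(1-2r)(9-14r)}$.*
3. *If $0\le r\le r_1$, then $a=r-4+\frac32\sqrt{9-4r}$ and $b=\frac12$.*
4. *If $r_1\le r\le r^*$, then $a=(3\sqrt2-4)(\frac52-r)$ and $b=\frac12$.*
5. *If $r^*\le r<5$, then $a=\alpha(\beta(r))$ and $b=\beta(r)$.*
6. *If $r\ge5$, then $a=2$ and $b=0$.*

*After these fees the pure price equilibrium is unique and every user subscribes. In items 1–4,*
$$x=\tfrac12-\tfrac d6,\qquad p=2x,\qquad \sigma=2z,\qquad L=a+\varphi(d).$$
*In items 5 and 6,*
$$x=1-b,\qquad p=a-1+2b,\qquad s=b,\qquad L=T_2(r).$$
*The constant $r^*\approx0.9734$ is the unique point of $(r_1,1)$ at which the formulas of items 4 and 5 give the same loss. There are two optimal fee pairs at $r=r^*$, and one at every other $r$.*

The proof is in Appendix A.

#### Stage 1: The non-neutral ISP sets $\tilde p$

**Theorem 2.** *Let $v^*\ge5t$. The pure game has a unique sub-game perfect outcome: $\tilde p=r^*t$, followed by item 4 of Theorem 1. To three decimals,*
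$$\tilde p=0.973t,\quad q_N=v^*-0.370t,\quad q_{NN}=v^*-0.500t,\quad p_N=c+0.632t,\quad p_{NN}=c+0.394t.$$

*Proof.* In items 1–4, $\pi_{NN}=2(\frac12+\frac d6)^2$. This is nondecreasing in $r$, strictly increasing on $[0,r^*]$, and equal to $0.935\ldots$ at $r^*$.

In items 5 and 6, $\pi_{NN}=\beta(\beta+r)$. By (5), it is below $1/2$ when $\beta>z_0$ and increases in $r$ while $\beta=z_0$. On $[2\sqrt3-1,5]$ it equals $(5-r)(5+7r)/64$, which decreases, and beyond $5$ it is zero. So it never exceeds $z_0(z_0+2\sqrt3-1)<0.89$.

NN can approach the payoff $0.935\ldots$ by letting $r$ increase to $r^*$. It attains this payoff only if $r=r^*$ and G chooses item 4. Every equilibrium therefore has this form. Since item 4 is optimal for G at $r^*$, such an equilibrium exists. ∎

The next theorem shows that, for valuable content, the outcome does not come from excluding fees after which the ISPs must randomize.

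**Theorem 3.** *Consider the mixed game.*

*(i) For every $\delta>0$ there is $V_\delta$ such that, if $V\ge V_\delta$ and $r\ge\delta$, no fees and no price equilibrium give G more than she gets in Theorem 1. Equality holds only with the fees, shares and payoffs of Theorem 1.*

*(ii) For all sufficiently large $V$, there are sub-game perfect equilibria in which, for $r\ge1/2$, the ISPs answer the fees of Theorem 1 with pure prices. All of them have the outcome of Theorem 2.*

The proof, in Appendix B, uses compactness and gives no explicit threshold. Content of low value is treated in Appendix C, where we prove:

**Theorem 4.** *Let $v^*\le t/2$. The pure game has a unique sub-game perfect outcome:*
$$\tilde p=v^*/2,\qquad q_N=v^*/2,\qquad q_{NN}=3v^*/4,\qquad p_N=p_{NN}=c+t.$$
*The ISPs split the market equally, and a fraction $3v^*/(4t)$ of the users subscribes.*

## 4. Discussion

Table 2 compares the outcomes for $v^*\ge5t$.

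| | Both ISPs neutral | Coverage imposed [1] | Theorem 2 |
|---|---|---|---|
| $r$ | $0$ | any $r\ge1.25$ | $0.973$ |
| share of NN | $0.5$ | $0.75$ | $0.684$ |
| $\pi_{NN}$ | $0.5$ | $1.125$ | $0.935$ |
| $\pi_N$ | $0.5$ | $0.125$ | $0.200$ |
| $\pi_G$ | $V-0.5$ | at most $V-1.375$ | $V-1.125$ |
| $q_{NN}-q_N$ | $0$ | $r-1.5$ | $-0.130$ |

*Table 2: Equilibrium outcomes, with money in units of $t$.*

G covers the market voluntarily, yet the outcome differs from that of [1]. There are two reasons.

First, N can attract users who want only a connection. For $0<r\le5/4$, the fees in [1] give $a=x<1/2=b$. Then $h_-=2>h_+=1$, which violates (3). To keep N from cutting its price, G must leave the marginal user some surplus.

Second, G can confine NN to its most loyal users. In item 5, the next users NN could win would not subscribe and would bring it no fee. So NN competes weakly, and N takes more than two thirds of the market. The equilibrium fee is the largest one that does not provoke this response. Non-neutrality still pays, but the gain of NN falls from $0.625t$ to $0.435t$.

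The sign of $q_{NN}-q_N$, which is indeterminate in [1], is now determined. It is negative in Theorem 2 and positive in Theorem 4.

The constant $5$ in Theorem 1 cannot be lowered. Let $V<5\le r$. When $U=0$ the loss does not depend on $V$, so it is at least $2$ by Theorem 1. Now take $b=0$, $a=2-3z$, $p=x$ and $s=z$, with $z>0$ small. A deviation by N earns $y(2x-y)$ for $y\ge\frac12$, and at most $(2x+1)^2/12\le x^2$ for $y\le\frac12$. A deviation by NN to the share $w$ earns at most $w(2z-w)$. So this is an equilibrium, and its loss is $2+(V-5)z+3z^2<2$.

Two questions remain: the equilibrium for $t/2<v^*<5t$, and an explicit threshold in Theorem 3.

## 5. References

[1] M. H. Lotfi, G. Kesidis and S. Sarkar. Network non-neutrality on the Internet: Content provision under a subscription revenue model. arXiv:1404.1782, 2014.

[2] F. Schuett. Network neutrality: A survey of the economic literature. *Review of Network Economics* 9(2), 2010.

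[3] M. Armstrong. Competition in two-sided markets. *RAND Journal of Economics* 37(3), 2006.

[4] N. Economides and J. Tåg. Network neutrality on the Internet: A two-sided market analysis. *Information Economics and Policy* 24(2), 2012.

[5] E. Altman, A. Legout and Y. Xu. Network non-neutrality debate: An economic analysis. arXiv:1012.5862.

[6] J. S. Gans. Weak versus strong net neutrality. *Journal of Regulatory Economics* 47(2), 2015.

[7] J. S. Gans and M. L. Katz. Net neutrality, pricing instruments and incentives. NBER Working Paper 22040, 2016.

[8] F. Kourandi, J. Krämer and T. Valletti. Net neutrality, exclusivity contracts, and Internet fragmentation. *Information Systems Research* 26(2), 2015.

[9] M. H. Lotfi, S. Sarkar and G. Kesidis. Is non-neutrality profitable for the stakeholders of the Internet market? Parts I and II. arXiv:1611.10191 and arXiv:1711.08961.

[10] C. d'Aspremont, J. J. Gabszewicz and J.-F. Thisse. On Hotelling's "Stability in competition". *Econometrica* 47(5), 1979.

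[11] S. C. Salop. Monopolistic competition with outside goods. *Bell Journal of Economics* 10(1), 1979.

[12] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3(1), 1952.

## Appendix A. Proof of Theorem 1

Lemma 1 lists the candidate equilibria and Lemma 2 defines the target loss. Lemma 3 shows that no candidate does better, and Lemma 4 shows that the target is attained.

**Lemma 1.** *For any $V$, every pure price equilibrium has one of the following types.*

1. *$0<x<1$, $m(x)\le\min\{a,b\}$, $p=2x$, $\sigma=2z$ and $d=3-6x$.*
2. *$x>\frac12$, $b\le z$, $p\ge x$, $s\le z$ and $a=x+p-s$. If $b<z$, then $p=x$ and $s=z$.*
3. *$x=\frac12$, $a<\frac12$, $b<\frac12$ and $p=s=1$.*
4. *$a<x<\min\{b,\frac12\}$, $p=x$, $\sigma=z$ and $B=2-3x$.*
5. *$a<z<\min\{b,\frac12\}$, $p=3x$, $\sigma=3z$ and $B=9z-4$. In particular $r<0$.*
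6. *$b>0$, and either $x=1$ and $d\le-2$, or $x=0$ and $d\ge1+h_+\ge2$.*

*Proof.* If $x<\frac12$ and $b\le x$, then $e_+=0$, and (3) gives $s-p\ge(1-2x)h_+>0$. This is impossible, because $h(x)<0$.

If $x>\frac12$ and $b\le z$, then $e_-=0$, and (3) gives $h(x)=s-p<0$. Hence $a>z$, $h(x)=x-a$ and $h_-=1$. Now (3) gives type 2.

If $x\in\{0,1\}$ and $b>0$, then (3) and $\sigma-p=2x-1+d$ give type 6.

Otherwise $0<x<1$, and either $x=\frac12$ or $m(x)<b$. Then $e_-=e_+$, so (3) forces $h_-=h_+$ and holds with equality. Substituting the slope into $s-p=h(x)$ gives types 1, 3, 4 and 5. ∎

For $0\le d\le3$, define
$$g(d)=\begin{cases}d^2/9, & d\le3-3/\sqrt2,\\ \frac12-(2-\sqrt2)(1-d/3), & \text{otherwise.}\end{cases}$$
Then $0\le g'\le\min\{2d/9,1/5\}$. With $x=\frac12-\frac d6>0$,
$$\max_{0<y\le1/2}\left(4x-y-2x^2/y\right)=\tfrac12-g(d), \tag{6}$$
and the maximum is attained at $y=\min\{\sqrt2x,\frac12\}$. For $r<0$, put $\psi(d)=r-d-\frac{d^2}{9(1-2r)}$. Let
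$$M_r(d)=\begin{cases}\varphi(d)+\max\{\frac12-g(d),\ \frac12+r-d\}, & r\ge0,\ d\in[0,3],\\ \varphi(d)+\frac12+\psi(d)^+, & r<0,\ d\in[-3,0],\end{cases}$$
and $T_1(r)=\min_dM_r(d)$. Set $T=T_1$ for $r<0$ and $T=\min\{T_1,T_2\}$ for $r\ge0$.

**Lemma 2.** *The function $M_r$ has a unique minimizer. For $r\le r^*$ it is the value of $d$ in items 1–4, and $T_1(r)=a+\varphi(d)$. On $[0,\infty)$, $T_1-T_2$ is strictly increasing and vanishes at $r^*$. Moreover,*
$$\begin{gathered}T(r)\le\tfrac12+\varphi(r)\ \ (|r|\le1),\qquad T(r)\le\tfrac16\ \ (r\le-1),\\ T(r)\le\min\{2,\ \tfrac56+\tfrac r3,\ \tfrac12+\tfrac{2r}3\}\ \ (r\ge0).\end{gathered} \tag{7}$$
*Also, $T(r)<\frac12$ for $r<0$ and $T(r)<2$ for $r<5$.*

*Proof.* Let $r\ge0$. Both $\varphi-g$ and $d-g(d)$ are strictly increasing, and $\varphi(d)-d$ is strictly convex with its minimum at $3/2$. So the minimizer is the largest $d\le3/2$ with $d-g(d)\le r$. For $r\le1$ it solves $d-g(d)=r$, which gives the formulas of items 3 and 4.

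Let $r<0$. Both $\psi$ and $\psi+\varphi$ are strictly decreasing on $[-3,0]$, and $\varphi$ has its minimum at $-3/2$. So the minimizer is the smallest $d\ge-3/2$ with $\psi(d)\le0$. This gives items 1 and 2.

For $r>0$, we have $T_1'=(\varphi'-g')/(1-g')>\frac12$ while the minimizer is below $3/2$, and $T_1'=1$ afterwards. The slope of $T_2$ is at most $\frac12$, so $T_1-T_2$ is strictly increasing. To five decimals, $(T_1,T_2)$ equals $(1.12434,1.12453)$ at $r=0.973$ and $(1.12517,1.12487)$ at $r=0.974$. This locates $r^*$.

The remaining bounds follow from evaluating $M_r$ at $d=r$ and $d=-1$, from taking $b=0$ and $b=\frac13$ in (4), and from $\beta(r)>0$ for $r<5$. ∎

**Lemma 3.** *If $V\ge5$, every pure equilibrium has $L\ge T(r)$, with equality only at the fees of Theorem 1.*

*Proof.* Put $\varepsilon_a=(\frac12-a)^+$ and $\varepsilon_b=(\frac12-b)^+$. We go through the types.

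**Type 1 with $x\le\frac12$.** Here $L=a+\varphi(d)+2(V-B)\varepsilon_b$. ISP N can move to $y\in[x,\frac12]$ at a price of at least $4x-y-a-\varepsilon_b$. This must earn at most $2x^2$. By (6) and $a=b+r-d$,
$$a+\varepsilon_b\ge\max\{\tfrac12-g(d),\ \tfrac12+r-d\}. \tag{8}$$
If $B>4$, then $L\ge z\min\{B,V\}>2$. Otherwise $L\ge(a+\varepsilon_b)+\varphi(d)+\varepsilon_b$. For $r<0$ this is at least $\frac12>T(r)$. For $r\ge0$ it is at least $M_r(d)+\varepsilon_b$, and $L=T(r)$ forces item 3 or 4.

**Type 1 with $x>\frac12$.** Here $d<0$ and
$$L=a+\varphi(d)+2(V-a)\varepsilon_a\ge(a+\varepsilon_a)+\varphi(d)+\varepsilon_a.$$
If $r\ge0$, then $a\ge z+r-d$ gives $L>\frac12+r\ge T(r)$.

Let $r<0$. Moving to $y=\frac12$ earns NN the amount $\frac12(4z-1+\varepsilon_b-\varepsilon_a)-r\varepsilon_b$. This is at most $2z^2$ exactly when
$$(1-2r)\varepsilon_b-\varepsilon_a\le d^2/9. \tag{9}$$
Hence $\varepsilon_b-\varepsilon_a\le d^2/(9(1-2r))$, and so $a+\varepsilon_a\ge\frac12+\psi(d)^+$. Thus $L\ge M_r(d)+\varepsilon_a$, and $L=T(r)$ forces item 1 or 2.

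**Type 2.** Put $P(z)=\alpha(z)-1+2z$. We claim that
$$p\ge P(z),\qquad\text{and hence}\qquad a=x+p-s\ge\alpha(z)\ge1. \tag{10}$$
For $z\le z_0$, we have $P(z)=x\le p$.

For any $z$, N can move to $y=z$ at the price $p+2(x-z)$. This is unprofitable only if $p\ge2z$. That proves the claim for $z\ge\frac25$, and shows that $a\ge1$ in all cases.

For $z_0\le z\le\frac25$, the number $P=P(z)$ satisfies $(P+x+1)^2=12Px$ and $2z\le P\le1$. So $y=(P+x+1)/6$ lies in $[z,\frac12]$, and N reaches it at the price $p+x+1-3y$. The condition $px\ge y(p+x+1-3y)$ is an equality at $p=P$, and $x>y$. Therefore $p\ge P$. Note that (10) does not depend on $V$.

Since $F$ is convex, strictly so near $0$, and $F'(0)=-5$, the function $F(z)+Vz$ is strictly increasing. Thus
$$L\ge F(z)+V(z-b)+b(b+r)\ge F(b)+b(b+r).$$
For $r\ge0$ this is at least $T_2(r)$, and $L=T(r)$ forces item 5 or 6. For $r<0$, we have $0\le\pi_{NN}\le z^2+rb$. So $rb>-\frac14$, and $L\ge1-b+b^2+rb>\frac12$.

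**Type 3.** Write $\varepsilon=\varepsilon_b>0$. Then
$$L=a^2+b^2+rb+V(\varepsilon_a+\varepsilon)\ge\tfrac12+rb+4\varepsilon=\tfrac12+\tfrac r2+(4-r)\varepsilon.$$
For $u\in[\varepsilon,\frac12]$, let NN move to $y=\frac12-u$ if $r\ge0$, and to $y=\frac12+u$ if $r<0$. Its price is at least $2y-\varepsilon$, and $rn_2$ rises by $|r|(u-\varepsilon)$. Therefore
$$|r|(u-\varepsilon)\le2u^2+\varepsilon(\tfrac12+u).$$
Let $\rho=\min\{|r|,1\}$. Either $\varepsilon>\rho/4$, or we may take $u=\rho/4$. In both cases $\varepsilon\ge\rho^2/14$. We now compare with (7).

- For $|r|\le1$, $L>\frac12+\varphi(r)$.
- For $1\le r\le4$, $L\ge\frac{11}{14}+\frac{3r}7>\frac56+\frac r3$.
- For $r\ge4$, $L\ge\frac12+4(b+\varepsilon)=\frac52$.
- For $r\le-1$, we have $\frac12+rb=\pi_{NN}\ge0$, so $L\ge\frac27>\frac16$.

**Type 4.** Moving to $y=(2x+a)/4$ earns N at least $(2x+a)^2/8$. This is at most $x^2$, so $a<5x/6$. Hence
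$$L=x^2+(V-x-a)(x-a)+Bz+2(V-B)\varepsilon_b\ge2-\tfrac{13}3x+4x^2+6\varepsilon_b.$$
Since $r\le\frac32-3x+\varepsilon_b$, (7) gives $T(r)\le\frac32-2x+\varepsilon_b$. So $L-T(r)\ge4x^2-\frac73x+\frac12>0$.

**Type 5.** Here $r<0$, and $L=a^2+V(x-a)+Bz\ge10z^2-14z+5>\frac12$.

**Type 6.** If $x=1$, then $L\ge\max\{\frac12,a\}\ge\max\{\frac12,r+2\}>T(r)$. If $x=0$, then $L\ge\min\{B,V\}$ and $B\ge\max\{2,r\}$, so again $L>T(r)$. ∎

**Lemma 4.** *After the fees of Theorem 1, the stated prices form the only pure equilibrium. In items 3–5 with $r>0$, NN has no other best reply, and every other best reply of N leads to $U>0$.*

*Proof.* In each case the stated prices satisfy $s-p=h(x)$. Write $w=1-y$ for the share of NN after a deviation.

**Items 1 and 2.** We may take $r<0$, since $r=0$ also belongs to item 3. Here $\frac14\le z<\frac12$. The inequality $\psi(d)\le0$ gives (9), and hence $z<b$. ISP N earns $y(4x-2y-(m(y)-b)^+)\le2x^2$. ISP NN earns $w(4z-2w)\le2z^2$ if $w\le b$ or $b\ge\frac12$.

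If $b<\frac12$, the derivative of NN's payoff on $(b,\frac12)$, $(\frac12,1-b)$ and $(1-b,1)$ is, respectively,
$$\tfrac52-2z-2w>0,\qquad \tfrac72-2z-6w\le0,\qquad 4z-4w<0.$$
So only $w=\frac12$ needs checking, and (9) covers it.

**Items 3 and 4.** Here $a=\frac12-g(d)\ge x$, with $x<a<\frac12$ if $r>0$. ISP NN earns $w(4z-2w-(m(w)-a)^+)$, which is maximal only at $w=z$. ISP N earns the larger of $y(4x-2y)$ and $y(4x-2y+m(y)-a)$. The first is at most $2x^2$. The second is at most $2x^2$ on $[0,\frac12]$ by (6), and decreases on $[\frac12,1]$. Any other best reply has $y>a$.

**Items 5 and 6.** Here $b<\frac13$ and $x\le p=P(b)\le1<2x$. On $[\frac12,1]$, the payoff of N is strictly concave, and these inequalities put its maximum at $x$. On $[0,\frac12]$ it is at most
$$y(p+x+1-3y)\le(p+x+1)^2/12\le px.$$
So any other best reply has $y\le\frac12$.

For $w\le b$, NN earns $w(3b+r-2w)$, which is increasing because $r>b$. For $b<w\le1-b$, it earns at most $w(2b-w)+rb<b^2+rb$. For $w=1-b+u$ with $0<u\le b$, its gain is
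$$ru-(1-2b+u)(2-3b+2u)<u(r-5+7b)<0.$$
The first inequality uses $(1-2b)(2-3b)>u$. The second uses $r\le5-8b$, which follows from (5) when $b>0$.

**Uniqueness in items 1–4.** Type 2 needs $a\ge1$, type 3 needs $a,b<\frac12$, type 5 needs $r<0$ and $a<\frac12$, and type 6 needs $|d|\ge2$. None of these holds. Type 4 would need $r>0$ and $a<x=\frac12-\frac r3$. But $g(d)\le d/5$ gives $a\ge\frac12-\frac r4$. Type 1 is determined by $d$.

**Uniqueness in items 5 and 6.** Since $a\ge1$, types 3–5 are excluded. Type 2 with $z>b$ would give $a=2-3z<\alpha(b)$. Type 2 with $z=b$ forces the stated prices, by (10).

Types 1 and 6 need $b>0$. Then $2-3b\le a\le2-2b$ and $0.97<r\le5-8b$, so $3b-1.03<d\le3-4b$. This excludes type 6, where $h_+=2$ at $x=0$, and type 1 with $z\le b$.

Type 1 with $x\le b$ requires $d\ge3-6b$, so $r\ge5(1-2b)$. Also $x\ge2b/3$. By retreating to the share $b$, NN would gain
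$$r(1-2b)-2(z-b)^2\ge5(1-2b)^2-2(1-5b/3)^2>0.\qquad∎$$

*Proof of Theorem 1.* By Lemmas 2 and 4, the stated fees guarantee G the loss $T(r)$. By Lemma 3, all other fees give a larger loss in every pure equilibrium. ∎

## Appendix B. Proof of Theorem 3

Assume $V>6$. Payoffs and $L$ now denote expectations, and bars denote the expectations of other quantities. Let $[p_L,p_H]$ and $[s_L,s_H]$ be the convex hulls of the supports. By continuity, every price in a support is a best reply. Let $k_\pm$ be the one-sided slopes of $X$ at $s-p$. Small deviations from such a price give
$$\begin{aligned}\mathbb E[pk_--x\mid p]&\ge0, & \mathbb E[z-(s+re_-)k_-\mid s]&\ge0,\\ \mathbb E[x-pk_+\mid p]&\ge0, & \mathbb E[(s+re_+)k_+-z\mid s]&\ge0.\end{aligned} \tag{11}$$

**Lemma 5.** *Consider a mixed price equilibrium.*

*(a) If $\pi_N=0$, then $b=0$ or $d\ge2$. Moreover, $L\ge2$ and $L>T(r)$.*

*(b) If $\pi_{NN}=0$, and $r\ge0$ or $\bar U=0$, then $x=1$ almost surely and some pure equilibrium has the same shares and payoffs.*

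*(c) If both ISP payoffs are positive, then $0<p<3$, $|s|\le3+|r|$, $s<4+b-a$ and $|a-b|\le5+|r|$. If also $\bar U=0$, the equilibrium is pure.*

*Proof.* (a) No positive price can attract users to N, so $s_H\le h(0)$ and $x=0$ almost surely. If $b=0$, then $L=V$. Otherwise (11) gives $\sigma\ge1$, while $\sigma\le r+h(0)=d-1$. We conclude as for type 6 in Lemma 3.

(b) Suppose that NN has positive demand at a price in its support. If $b=0$, then $s=0$, and a small increase is profitable. If $b>0$, then $\sigma\ge0$, because the payoff at this price is at most $\sigma\,\mathbb E[z\mid s]$. A higher price that leaves a positive share of at most $\min\{b,\frac12\}$ against $p_H$ is then profitable.

So $x=1$ almost surely, and N uses a single price $p$. Replacing the strategy of NN by $s_L$ can only lower the demand of N after a deviation. Hence $(p,s_L)$ is an equilibrium.

(c) Both top prices have positive demand, so $x_H=X(s_H-p_H)$ lies in $(0,1)$. Nonzero slopes of $X$ are at least $\frac13$. Applying (11) to price cuts from $p_H$ and $s_H$ gives $p_H<3$ and $s_H\le3+|r|$. Positive payoffs give $p>0$ and $s>-|r|$. The other bounds follow from $s_H-p_H=h(x_H)$.

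Now let $\bar U=0$. The set of $x$ with $U=0$ is an interval on which $h'=2$. So $U=0$ on the whole rectangle $[p_L,p_H]\times[s_L,s_H]$, and the slope of $X$ there is $\frac12$ except where $x\in\{0,1\}$. Let $\Delta p$ and $\Delta s$ be the side lengths, and let $x_L=X(s_L-p_L)$.

If $\Delta p>0$, apply (11) to a cut from $p_H$ and to an increase from $p_L$. This gives $p_H\le2x_H$ and $p_L\ge2x_L$. Hence
$$\Delta p\le2(x_H-x_L)\le\Delta s-\Delta p.$$
Symmetrically, using $\sigma$ and $z$, $\Delta s>0$ implies $2\Delta s\le\Delta p$. So $\Delta p=\Delta s=0$. ∎

**Lemma 6.** *Consider a mixed equilibrium with $r\ge1$ and $\bar z\le\frac14$. If $r\ge5$ or $b\le\frac13$, then $L\ge T_2(r)+(V-6)\bar U$.*

*Proof.* Put $a'=\max\{a,1\}$. Averaging and adding the two inequalities in the first row of (11) gives
$$\mathbb E[1-2x-k_-(h(x)+re_-)]\ge0.$$
We claim that $-k_-(h(x)+re_-)\le a'-x$. For $x\ge\frac12$ this follows from $-h(x)\le a'-x$. For $x<\frac12$ we have $-h(x)\le1+a'-3x$, and either $k_-\le\frac12$, or $k_-=1$ and $e_-=1$. The claim follows in both cases.

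Hence $a'\ge2-3\bar z>1$, so $a\ge2-3\bar z$ and $\bar z=\bar n_2+\bar U$. Therefore
$$L\ge F(\bar z)+B\bar n_2+V\bar U\ge F(\bar n_2)+(b+r)\bar n_2+(V-5)\bar U.$$
If $r\ge5$, then $F(\bar n_2)+r\bar n_2\ge2=T_2(r)$. If $b\le\frac13$, then $n_2\le b+U$ for every $x$. So $b\bar n_2\ge\bar n_2^2-\bar U$, and (4) applies. ∎

**Lemma 7.** *Take a sequence of equilibria with $V\to\infty$, bounded $r$, $L\le2$ and positive ISP payoffs. Along a subsequence, $(r,a,b)$ converges and the strategies converge weakly to an equilibrium with $\bar U=0$ and loss at most $\liminf L$. Limits of prices in the supports are best replies in the limit game.*

*Proof.* We have $2\ge L\ge\min\{a,b\}(1-\bar U)-|r|+V\bar U$. So $\bar U\to0$. By Lemma 5(c), $a$, $b$ and the supports are uniformly bounded. The ISP payoffs are jointly continuous in $(r,a,b,p,s)$ and do not involve $V$. The assertions follow from weak compactness. ∎

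*Proof of Theorem 3(i).* Suppose there are counterexamples with $V\to\infty$, $r\ge\delta$ and $L\le T(r)$. By Lemma 5 and Theorem 1, they have positive ISP payoffs and $\bar U>0$. We show that, along a subsequence,
$$L\ge T(r)+(V-O(1))\bar U, \tag{12}$$
which is a contradiction. All implied constants are uniform along the subsequence.

If $r\to\infty$, then $L\ge\min\{r,V\}\bar z$ gives $\bar z\to0$, and Lemma 6 gives (12). Otherwise apply Lemma 7. By Lemma 5, Theorem 1 and the continuity of $T$, the limit has the fees and shares of one of items 3–6. For item 6, we have $b\to0$ and $\bar z\to0$, so Lemma 6 applies again. For items 3–5, the limit is the pure equilibrium $(p^*,s^*)$ of Lemma 4.

By Lemmas 4 and 7, all prices of NN eventually lie near $s^*$. Each price of N either lies near $p^*$ or gives $U\ge\eta$, for a fixed $\eta>0$. Let $\lambda$ be the probability of the second kind of price. Then $\lambda=O(\bar U)$.

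On a fixed neighborhood of $(p^*,s^*)$, each payoff is eventually strongly concave in the ISP's own price, with a uniform constant. For items 3 and 4, this holds because $X$ is linear there. For item 5 there is one kink. At that kink the marginal payoff of N drops from $x-p/2$ to $x-p$. That of NN drops from $z-s$ to $z-(s+r)/2$, since $r>s$.

Consequently N uses only one price $p^\circ$ near $p^*$. Let $s^\circ$ be the best reply to $p^\circ$ within the neighborhood. The expected payoff of NN differs from its payoff against $p^\circ$ by an $O(\lambda)$-Lipschitz function. By strong concavity, all prices of NN are within $O(\lambda)$ of $s^\circ$. So $s^\circ$ is interior, and no deviation from $p^\circ$ gains more than $O(\lambda)$ against $s^\circ$.

Put $x^\circ=X(s^\circ-p^\circ)$ and $z^\circ=1-x^\circ$. Then $U=O(\bar U)$ at $x^\circ$, and
$$L=ax^\circ+Bz^\circ+V\bar U+O(\bar U).$$

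For items 3 and 4, we have $s^\circ+r=2z^\circ$, and (11) gives $p^\circ=2x^\circ+O(\lambda)$. So $d=3-6x^\circ+O(\lambda)$. The deviation used for (8) now proves (8) up to $O(\lambda)$, and $\varepsilon_b=O(\bar U)$. Thus $ax^\circ+Bz^\circ\ge M_r(d)-O(\bar U)$, which gives (12).

For item 5, $z^\circ<b$ would require $s^\circ+r=2z^\circ$. This fails near the limit, where $s=z<r$. Hence $b\le z^\circ\le b+O(\bar U)$ and $s^\circ\le z^\circ$. By (11), $p^\circ\ge x^\circ-O(\lambda)$. Together with the deviation used for (10), this gives $p^\circ\ge P(z^\circ)-O(\lambda)$, and so $a\ge\alpha(z^\circ)-O(\lambda)$. Thus
$$ax^\circ+Bz^\circ\ge F(z^\circ)+z^\circ(z^\circ+r)-O(\bar U),$$
which gives (12). ∎

*Proof of Theorem 3(ii).* **Step 1: for large $V$, no price equilibrium has both $L\le0.8$ and $\pi_{NN}\ge0.9$.** Take counterexamples with $V\to\infty$. If $b>\frac12$, lower $b$ and $s$ by $b-\frac12$ and raise $r$ by the same amount. This changes no payoff, so we may assume $b\le\frac12$. By Lemma 5, $\pi_N>0$ and $s<4.5$.

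If $r\to+\infty$ along a subsequence, then $\bar z\to0$ and Lemma 6 gives $L\ge2$. If $r<0$, then $0.9\le4.5\bar z-|r|\bar n_2$. This gives $\bar z\ge0.2$ and $|r|\bar n_2\le4.5$. Then $V\bar U\le5.3$, so eventually $\bar n_2\ge0.1$ and $|r|\le45$. Hence $r$ is bounded.

Lemmas 5 and 7 now give a pure equilibrium with $U=0$, $L\le0.8$ and $\pi_{NN}\ge0.9$. It has type 1, 2 or 6. Type 1 gives $d>1$ and $L\ge x+\varphi(d)>1$. Type 2 gives $L=ax+Bb\ge\frac12+\pi_{NN}$. Type 6 gives $L\ge2$ or $\pi_{NN}=0$. Each case is a contradiction.

**Step 2: the outcome.** For $r<\frac12$, G can choose $a=\frac12$ and $b=\max\{\frac12,\frac12-r\}$. Then $U\equiv0$ and $d=r^+$. By Lemmas 1 and 5, the price equilibrium is pure and of type 1, with $L=\frac12+\varphi(r^+)<0.8$. By Step 1, NN earns less than $0.9$ after any best reply of G. For $r\ge\frac12$, part (i) shows that G obtains exactly the outcomes of Theorem 1. The proof of Theorem 2 now applies.

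**Step 3: existence.** Restrict prices to $p\in[0,3]$ and $s\in[-|r|-a,\ 3+h(1)]$. A game with compact action intervals and continuous payoffs has a mixed equilibrium [12]. No price outside these intervals does better. Lower prices earn at most $0$, higher prices of NN attract nobody, and the payoff of N is nonincreasing for $p\ge3$.

For $r\ge\frac12$, select the pure equilibrium after the fees of Theorem 1 and any equilibrium elsewhere. Let G choose item 4 at $r^*$.

For $r<\frac12$, we must select equilibria so that G has a best reply. Fix $R$ large in terms of $|r|$, and first let $\max\{a,b\}>R$. If $\min\{a,b\}\ge R/2$, every equilibrium has $L>1$. Otherwise select $(p,s)=(-|r|-h(1),-|r|)$ if $a>b$, and $(p,s)=(0,h(0))$ if $a<b$. One ISP then serves everyone at a margin above $3$, and the other cannot enter profitably. So these are equilibria, and they have $L>1$.

Finally, the fees in $[0,R]^2$, together with their equilibria in the intervals above, form a compact set. The loss attains its minimum on this set, and the minimum is below $0.8$. Selecting from this set, with a minimizer among the selections, gives G a best reply. ∎

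## Appendix C. Proof of Theorem 4

Let $V\le\frac12$, and write $\pi_G=(V-a)n_1+(V-B)n_2$.

**What G can guarantee.** Let $a=V/2$. Let $b=(V-r)/2$ if $0\le r<V$, and $b=0$ otherwise. We check that $p=s=1$ is an equilibrium.

ISP N earns at most $y(2-2y+(a-m(y))^+)$. This is at most $\frac12$ when $m(y)\ge a$, and at most $\frac38$ otherwise. ISP NN earns at most $2y(1-y)+rn_2$. This is at most $\frac12+rb$ when $y\ge b$, and at most $\frac38+2rb<\frac12+rb$ otherwise.

This pure equilibrium is unique. Type 2 needs $a\ge1$ by (10). Types 1, 4, 5 and 6 need $b>0$, and they are then excluded by $a\le\frac14$, $B<\frac12$ and $0\le d=r/2<\frac14$.

**Equilibria that G avoids.** Outside type 3, an equilibrium with $x<\frac12$ has $B>\frac12$, $n_2>0$ and $n_1\le a$. One with $x=\frac12$ has $a=B\ge\frac12$. In both cases $\pi_G<V^2/4$, which is less than G can guarantee.

**Fees $r\ge0$.** An equilibrium with $x>\frac12$ has $a>\frac12$ and $n_2\le b$, so $\pi_G\le((V-r)^+)^2/4$. In type 3,
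$$\pi_G=(V-a)a+(V-r-b)b.$$
Hence the fees above are uniquely optimal, and $\pi_{NN}=\frac12+r(V-r)^+/2$. This is maximal only at $r=V/2$, where it exceeds $\frac12$.

**Fees $r<0$.** We show that $\pi_{NN}\le\frac12$. This is immediate in type 3, and in types 1, 2 and 6 with $x>\frac12$. In type 5, moving to $y=z$ earns NN at least $(\sigma-2(x-z))x$. So $3z=\sigma\le2x$, which gives $\pi_{NN}=3z^2\le\frac{12}{25}$.

It remains to check that G has a best reply when $r<0$. The pure equilibria $(a,b,p,s)$ with $\pi_G\ge V^2/4$ form a closed set, on which $x>0$ and $\min\{a,B\}<V$. If $x<1$, then (3) bounds the prices, and $s-p=h(x)$ bounds $a-b$. If $x=1$, then $a<V$, $p\ge1$, $s\le|r|$ and $s-p=1+b-a$ bound all four variables. So the set is compact, and we may select a maximizer of $\pi_G$.

Therefore NN chooses $r=V/2$, and G replies with $a=V/2$ and $b=V/4$. ∎
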